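# Testing the Contextual Bradley-Terry-Luce Model Without a Reward Class or a Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward modeling assumes that some reward function explains human preferences through the Bradley-Terry-Luce (BTL) model.Existing minimax tests of this assumption keep all preference probabilities away from 0 and 1 and, in the contextual setting, fix a finite-dimensional reward class. We remove both conditions. We observe $n$ independent prompts, $K$ i.i.d. responses to each prompt, and $k$ independent comparisons of each pair of responses. We test whether any reward function fits, against alternatives at $L^2$ distance $\epsilon$ from all BTL models. For fixed $k\ge2$ and $3\le K\le n^{1/725}$, we prove that the minimax critical threshold is of exact order $K^{-5/8}n^{-1/8}$. For fixed $K\ge3$, the rate $n^{-1/8}$ is attained with six comparisons per prompt. Under a dynamic range assumption, the threshold in the same regime is of order $K^{-1/2}n^{-1/4}$. Our upper bounds rest on a sharp stability theorem for Kolmogorov's triangle criterion and on a localized form of it, both valid for arbitrary preference probabilities.

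## 1 Introduction

In reinforcement learning from human feedback (RLHF), annotators compare a few responses to each of many prompts, and a reward function is fitted to their choices under the BTL model [4], [5]. Lee, Makur, Singh, and Xu [1] asked whether this modeling step can be checked from the data. They gave a minimax test for contextual generalized Thurstone models, including BTL, under two conditions. The reward must lie in a given $D_0$-dimensional linear class, and all preference probabilities must lie in $[a,1-a]$ for a constant $a>0$.

Both conditions limit what such a test says about RLHF. A rejection may mean only that the features were poorly chosen. Giving every response its own parameter does not resolve this, because the term $\sqrt{D_0/(|\mathcal E|k)}$ in the threshold of [1], where $|\mathcal E|$ counts compared pairs, then stays of order $1/\sqrt{Kk}$ however many prompts are collected. The dynamic range condition excludes pairs on which annotators nearly always agree, such as a correct and an incorrect answer.

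In this work, **we determine the critical threshold for testing whether any BTL reward function exists, with no restriction on the preference probabilities.** Our design has $K\ge3$ i.i.d. responses per prompt, with $K$ fixed or growing like a small power of $n$, and a fixed number $k\ge2$ of comparisons per pair.

**1.1 Contributions.** Section 2 formulates the problem. Section 3 concerns Kolmogorov's criterion, which says that a BTL model gives equal probability to the two cyclic outcomes on each triple. Theorem 1 shows that if the mean square violation is $\delta$, then some BTL model lies within $L^2$ distance $O(\delta^{1/4})$. The exponent is optimal. Theorem 2 shows that, to leading order, only triples containing a response with few close rivals contribute.

Section 4 turns these inequalities into tests. Theorem 3 and Proposition 4 give matching bounds of order $K^{-5/8}n^{-1/8}$ for fixed $k\ge2$ and $3\le K\le n^{1/725}$. Proposition 5 gives the threshold $K^{-1/2}n^{-1/4}$ under a dynamic range assumption, for $K\le\sqrt n$. Hence an unrestricted reward class does not change the exponents in this regime, whereas an unrestricted dynamic range does.

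**1.2 Related literature.** The closest statistical work is [1], which extends the non-contextual tests of Makur and Singh [2], [3]. All three assume a bounded dynamic range. Related tests concern independence of irrelevant alternatives [8], lack of fit on a comparison graph [9], and counts of cyclic triples in random tournaments [10]. Exact BTL representability of contextual preferences is studied in [11].

Georgakopoulos and Tyros [6] used Kolmogorov's criterion to test the BTL condition with a number of queries independent of the number of items. Their queries return exact probabilities, and their discrepancy divides by quantities that can be arbitrarily small. Theorem 1 uses a polynomial discrepancy, which can be estimated from noisy comparisons. For probabilities in $\{0,1\}$, it corresponds to a lemma of Fox and Sudakov [7, Lemma 1.3]: a tournament that is $\eta$-far from transitive has a fraction $\Omega(\eta^2)$ of cyclic triples. We borrow their balanced splitting in Appendix B and their extremal example in Appendix E. We also use pivot sorting of tournaments [12] and block approximation of monotone matrices (see [13], following S. Chatterjee).

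**1.3 Notation.** Let $F(t)=1/(1+e^{-t})$ and $\Phi_t(a)=F(F^{-1}(a)+t)$. The map $\Phi_t$ is $e^{|t|}$-Lipschitz and acts on vectors entrywise. We write $\mu$ for Lebesgue measure on $[0,1]$, and $\|\cdot\|$ for the $L^2$ or Euclidean norm. The constants $C,c>0$ may change between lines and are absolute unless subscripted.

## 2 Problem formulation

A *preference kernel* is a measurable $p:[0,1]^2\to[0,1]$ with $p(x,y)+p(y,x)=1$. Here $p(x,y)$ is the probability that response $x$ is preferred to $y$. Its distance from the BTL family is
$$d(p)\triangleq\inf_{r:[0,1]\to\mathbb R}\Big(\iint\big(p(x,y)-F(r(x)-r(y))\big)^2\,dx\,dy\Big)^{1/2}.$$
Each prompt $\xi\in[0,1]$ has its own kernel $p_\xi$, jointly measurable in all arguments. We set $\bar d^{\,2}\triangleq\int d(p_\xi)^2\,d\xi$.

**Assumption 1** (Sampling). *The $n$ prompts are i.i.d. Given a prompt, its $K\ge3$ responses are i.i.d. Contexts are coded so that these laws are uniform on $[0,1]$.*

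**Assumption 2** (Replication). *Each pair of responses to a prompt is compared $k\ge2$ times. All comparisons are independent given the contexts.*

The hypotheses are as follows.

- $H_0$: there is a measurable $r$ with $p_\xi(x,y)=F(r(\xi,x)-r(\xi,y))$.
- $H_1(\epsilon)$: $\bar d\ge\epsilon$.

Note that separation is measured over all prompts and responses, including unobserved ones. The *minimax risk* $\mathcal R(\epsilon)$ is the infimum over tests of the sum of the worst-case Type I and Type II errors. Tests may use the contexts as well as the outcomes. The *critical threshold* is $\epsilon_c\triangleq\inf\{\epsilon>0:\mathcal R(\epsilon)\le1/2\}$.

## 3 Stability of the triangle criterion

**3.1 Preliminaries.** For a kernel $p$, define
$$D(x,y,z)\triangleq p(x,y)p(y,z)p(z,x)-p(y,x)p(z,y)p(x,z),\qquad\delta\triangleq\iiint D^2.$$
The function $|D|$ is symmetric and vanishes when two arguments coincide. Since $D=0$ for BTL kernels and $D$ is 1-Lipschitz in each of the three probabilities, $\delta\le9d(p)^2$. We also define
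$$\omega(x,y)\triangleq p(x,y)p(y,x),\qquad m(x)\triangleq\int\omega(x,y)\,dy,\qquad\delta_s\triangleq\iiint D^2\,\mathbb 1\{m(x)\le s\}.$$
Thus $2m(x)$ is the probability that two annotators disagree about $x$ and a random rival.

**3.2 Main results.**

**Theorem 1** (Stability). *Every preference kernel satisfies $d(p)^2\le C\sqrt\delta$.*

Theorem 1 is proved in Appendix B. The exponent cannot be improved. Indeed, order $L$ equal groups deterministically and let the three thirds of each group beat one another cyclically. Then $d(p)^2\asymp1/L$ and $\delta\asymp1/L^2$.

Under a dynamic range assumption, every score can be read off from comparisons with one reference response. In general, a reference is uninformative about responses far from it. We therefore join many references of unequal accuracy, while preventing the inaccurate ones from corrupting the others.

**Theorem 2** (Localized stability). *For every preference kernel, every $s\in(0,1]$, and every $\eta\in(0,s/4]$,*
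$$d(p)^2\le C\big(\sqrt{\delta_s}+\eta^{1/4}\sqrt\delta+\eta^{-36}\delta+e^{-s/\sqrt\eta}\big).$$

Theorem 2 is proved in Appendix C. It is useful because, with many responses per prompt, $\delta_{1/K}$ can be tested much more accurately than $\delta$.

## 4 Minimax testing

**4.1 Test statistics.** For a triple of responses, let $\hat D$ be $D$ with each probability replaced by the outcome of the first comparison of that pair. Define $\hat D'$ from the second comparisons. Given the responses, $\mathbb E[\hat D\hat D']=D^2$. The *global statistic* $G$ of a prompt is $\hat D\hat D'$ on its first three responses.

For $K\ge6$, take disjoint sets of $M=\lfloor K/2\rfloor$ *main* and $M$ *auxiliary* responses. For a main response $x$, let $\chi_x$ indicate that, against each auxiliary response, its first two comparisons agree. The *local statistic* is
$$T\triangleq\sum_{\{x,y,z\}\text{ main}}(\chi_x+\chi_y+\chi_z)\,\hat D(x,y,z)\hat D'(x,y,z).$$
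Let $\bar G$ and $\bar T$ be the averages over prompts.

**4.2 Testing results.**

**Theorem 3** (Upper bound on critical threshold). *Under Assumptions 1 and 2, $\epsilon_c\le Cn^{-1/8}$, and thresholding $\bar G$ attains this bound. If also $K\le n^{1/725}$, then thresholding $\bar G$ and, for $K\ge6$, $\bar T$ gives*
$$\epsilon_c\le CK^{-5/8}n^{-1/8}.$$

**Proposition 4** (Minimax lower bound). *Under Assumptions 1 and 2, for all $n$ and $K$, we have $\epsilon_c\ge c_kK^{-5/8}n^{-1/8}$.*

These are proved in Appendices D and E. A protocol that adaptively makes a bounded number of comparisons per prompt can be simulated with bounded $K$ and $k$. So no such protocol improves on the rate of $\bar G$, which uses six comparisons per prompt.

**Proposition 5** (Bounded dynamic range). *Fix $a\in(0,1/2)$ and restrict both hypotheses to probabilities in $[a,1-a]$. Under Assumptions 1 and 2, if $K\le\sqrt n$, then $c_{a,k}\le K^{1/2}n^{1/4}\epsilon_c\le C_a$.*

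Proposition 5 is proved in Appendix F. Its rate is $|\mathcal E|^{-1/4}$ with $|\mathcal E|=n\binom K2$, which is the rate obtained in [1] for a reward class of fixed dimension. Without a dynamic range, the rate is $(K^3|\mathcal E|)^{-1/8}$. In the range of Theorem 3, a fixed comparison budget is therefore better spent on more responses per prompt.

We have not optimized the exponent $1/725$. We do not determine the unrestricted threshold for larger $K$, its dependence on $k$, or its analogue for other links.

## A Technical Lemmata

In Lemmas 6–8 we assume $0<p<1$. We write $o(x,y)\triangleq p(x,y)/p(y,x)$ for the odds.

**Lemma 6** (Triangle inequalities). *Let $D=D(x,y,z)$.*

1. *With $S=p(x,y)p(y,z)+p(y,x)p(z,y)$ and $t=\log o(x,y)$, we have $\Phi_t(p(y,z))=p(x,y)p(y,z)/S$ and $|p(x,z)-\Phi_t(p(y,z))|=|D|/S$.*
2. *If $p(x,y)\ge1/2$, then $p(y,z)\le p(x,z)+2|D|$.*
3. *If $o(x,y),o(y,z),o(x,z)\le2$, then $|o(x,y)o(y,z)-o(x,z)|\le27|D|$.*

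*Proof.* Part 1 follows from $D=p(x,y)p(y,z)-Sp(x,z)$. For part 2, let $a=p(y,z)>b=p(x,z)$. Then $D\ge p(x,y)(a(1-b)-(1-a)b)\ge(a-b)/2$. In part 3, the difference equals $D$ times the product of the three factors $1+o$. □

We repeatedly use *search trees*. Insert given points into a binary tree, passing $x$ to the left of a node $a$ if $p(a,x)\ge1/2$ and to the right otherwise. Number the nodes $1,\dots,J$ from left to right. Any point descends by the same rule to a *slot* $i\in\{0,\dots,J\}$ between nodes $i$ and $i+1$. For $x$ in slot $i$, the numbers $p(i,x)$, $p(x,i+1)$, and $p(i,i+1)$ are at most $1/2$ whenever defined.

For a kernel on the finite set $[L]$, let $P_x\triangleq p(x,\cdot)$ and $\sigma_x^2\triangleq1+\sum_{y,z}D(x,y,z)^2$.

**Lemma 7** (Aligning two rows). *For any $x,y\in[L]$, there are $t\in\mathbb R$ and $\lambda\in\mathbb R^L$ with $\|\lambda\|\le2$ such that $A=P_x+\sigma_x\lambda$ and $B=P_y-\sigma_y\lambda$ lie in $(0,1)^L$ and satisfy $B=\Phi_t(A)$.*

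*Proof.* For each $t$, the equation $F^{-1}(B_z)-F^{-1}(A_z)=t$ has a unique solution $\lambda_z$. This solution is continuous and decreasing in $t$, and it changes sign. Choose $t$ so that $\sum_z(\lambda_z)_+^2=\sum_z(\lambda_z)_-^2$, and call the common value $Q$.

Take $\lambda_z>0>\lambda_{z'}$ and put
$$h(a,a')=p(z,z')a(1-a')-p(z',z)(1-a)a'.$$
Then $h(P_x(z),P_x(z'))=D(x,z,z')$, and likewise for $y$. Expanding the products gives $h(a+u,a'-v)\ge h(a,a')+uv$ for $u,v\ge0$, provided all arguments lie in $[0,1]$.

The sign of $h(a,a')$ depends only on $F^{-1}(a)-F^{-1}(a')$. Hence $h(A_z,A_{z'})$ and $h(B_z,B_{z'})$ have the same sign. If it is nonpositive, then $|D(x,z,z')|\ge\sigma_x^2|\lambda_z\lambda_{z'}|$. Otherwise, $|D(y,z,z')|\ge\sigma_y^2|\lambda_z\lambda_{z'}|$. Squaring and summing over such pairs gives $Q^2\le\sigma_x^{-2}+\sigma_y^{-2}\le2$. So $\|\lambda\|^2=2Q\le4$. □

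**Lemma 8** (Finite stability). *There is $r\in\mathbb R^L$ with*
$$\sum_{x,z}\big(p(x,z)-F(r_x-r_z)\big)^2\le C\Big(L+\sum_{x,y,z}D^2\Big).$$

*Proof.* It suffices to find $\alpha,\beta\in\mathbb R^L$ such that
$$\|P_x-F(\alpha_x-\beta)\|\le C\sigma_x\quad\text{for every }x.\tag{1}$$
Indeed, by skew symmetry, $F(\beta_x-\alpha_z)$ then approximates $p(x,z)$ with the same total error. For $r=(\alpha+\beta)/2$, the number $F(r_x-r_z)$ lies between the two approximations.

*Step 1: anchors.* Process the items in nondecreasing order of $\sigma$, and let $\Lambda=128$. An earlier anchor $x$ *covers* $y$ if some $t$ satisfies
$$e^{|t|}\sigma_x\le\Lambda\sigma_y,\qquad\|\Phi_t(P_x)-P_y\|\le4\Lambda\sigma_y.$$
An uncovered item becomes an *anchor*. If (1) holds for $x$, then it holds for a covered $y$ with $\alpha_y=\alpha_x+t$ and a larger constant. So only anchors need to be treated.

Let $x,y$ be anchors with $p(y,x)\ge1/2$, and take $t$ from Lemma 7. We claim that
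$$\max\{p(x,y),e^{-t}\}\le\Lambda^{-1}\min\{\sigma_x/\sigma_y,\ \sigma_y/\sigma_x\}.\tag{2}$$
Write $x'$ for the earlier and $y'$ for the later of the two. With $t_0=\log o(y',x')$, Lemma 6(1) gives $\|\Phi_{t_0}(P_{x'})-P_{y'}\|\le2e^{|t_0|}\sigma_{x'}$. Lemma 7 gives the bound $2e^{|t|}\sigma_{x'}+2\sigma_{y'}$ for the appropriate shift $\pm t$. As $y'$ is uncovered, both $e^{|t_0|}$ and $e^{|t|}$ exceed $\Lambda\sigma_{y'}/\sigma_{x'}$.

If $t\le0$, then $P_y-P_x\le(\sigma_x+\sigma_y)|\lambda|$ entrywise, while Lemma 6(2) gives $P_x-P_y\le2|D(x,y,\cdot)|$. Then $y'$ would be covered with shift $0$. This proves (2).

*Step 2: the fit.* Put the anchors in a search tree and label them $1,\dots,J$. Let $t_j,\lambda_j,A_j,B_j$ come from Lemma 7 for the pair $(j,j+1)$. Set $\alpha_1=0$, $\alpha_{j+1}=\alpha_j+t_j$, and $\hat P_j=F(\alpha_j-\beta)$.

For a column $z$ in slot $0$ or $J$, choose $\beta_z$ to fit the adjacent anchor exactly. In any other slot $i$, let $\beta_z$ be the point of $[\alpha_i,\alpha_{i+1}]$ nearest to $\alpha_i-F^{-1}(A_i(z))$. Then
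$$|\hat P_j(z)-P_j(z)|\le2\sigma_j|\lambda_i(z)|\quad\text{for }j\in\{i,i+1\}.\tag{3}$$
This is immediate if no clipping occurs. If $B_i(z)<1/2$, clipping moves the fitted value in row $i+1$ toward $P_{i+1}(z)\ge1/2$. It moves the value in row $i$ by at most $4e^{-t_i}\sigma_{i+1}|\lambda_i(z)|\le\sigma_i|\lambda_i(z)|$. The case $A_i(z)>1/2$ is symmetric.

*Step 3: propagation.* Let $Z_j$ be the columns in slots $0,\dots,j-1$. Let $E_j$ be the norm of $\hat P_j-P_j$ on $Z_j$, so that $E_1=0$. Fix $j<J$ and write $y=j+1$ and $\Psi(a)=\Phi_{t_j}(\max\{a,1/8\})$. By (2), $\Psi$ has Lipschitz constant at most $64e^{-t_j}\le\sigma_y/(2\sigma_j)$, and $1-\Psi\le\sigma_y/\sigma_j$.

On $Z_j$ we have $\hat P_j\ge1/2$, so $\hat P_y=\Psi(\hat P_j)$. We show that
$$\|(\Psi(P_j)-P_y)\mathbb 1_{Z_j}\|\le C\sigma_y.\tag{4}$$
Together with (3), this gives $E_{j+1}/\sigma_{j+1}\le C+E_j/(2\sigma_j)$, and hence $E_j\le C\sigma_j$. The mirror argument treats the columns to the right of $j$, which proves (1). To prove (4), we cover $Z_j$ by three sets.

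(a) *Columns with $A_j\ge1/8$.* Here $\Psi(A_j)=B_j$, so $|\Psi(P_j)-P_y|\le2\sigma_y|\lambda_j|$.

(b) *Columns with $A_j<1/8$ and $P_j\ge1/4$.* Here $\sigma_j|\lambda_j|\ge1/8$, so there are at most $256\sigma_j^2$ of them. Lemma 6(1) gives $1-P_y(z)\le8p(j,y)+8|D(z,j,y)|$. By (2), both $1-P_y$ and $1-\Psi(P_j)$ have norm at most $C\sigma_y$ on this set.

(c) *The set $Y=\{z\in Z_j:P_j(z)<1/4\}$.* Let $\mathcal B$ be the ancestors of $j$ lying to its left. Each $z\in Y$ left the path to $j$ at some $b(z)\in\mathcal B$. Thus $p(b(z),z)\ge1/2$, and $p(z,b)\ge1/2$ for all $b<b(z)$ in $\mathcal B$. Moreover, $p(b',b)\ge1/2$ for all $b<b'$ in $\mathcal B\cup\{j,y\}$, because one of any two such nodes is an ancestor of the other.

Put $\gamma_x(z)=\max_b|D(x,b,z)|$, so that $\|\gamma_x\|\le\sigma_x$. Suppose $b\in\mathcal B\cup\{j\}$ and $b(z)\le b$. Two applications of Lemma 6(2) give $1/2\le P_j(z)+4\gamma_b(z)$, so $\gamma_b(z)\ge1/16$. Therefore
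$$\#\{z\in Y:b(z)\le b\}\le256\sigma_b^2.\tag{5}$$
Taking $b=j$ shows that $1-\Psi(P_j)$ has norm at most $16\sigma_y$ on $Y$.

List $Y$ as $z_1,\dots,z_N$ with $b(z_i)$ nondecreasing, and put $q_i=p(b(z_i),y)$. By (2) and (5), $q_i\le16\sigma_y/\sqrt i$. Lemma 6(2) also gives
$$p(z_i,y)\le q_i+2\gamma_y(z_i),\qquad q_{i'}\le q_i+4\gamma_y(z_i)\quad(i'\le i).$$
Some $i\ge N/2$ has $\gamma_y(z_i)\le\sigma_y\sqrt{2/N}$. Hence every $q_i$ is at most $C\sigma_y/\sqrt N$. It follows that $1-P_y$ has norm at most $C\sigma_y$ on $Y$, which completes (4). □

**Lemma 9** (Uninformative contexts). *Let $\Pi_0,\Pi_1$ be laws of random kernels, with $d=0$ under $\Pi_0$ and $\mathbb E_{\Pi_1}[d^2]>\epsilon^2$. Let $Q_i$ be the law of the outcomes for one prompt whose kernel is drawn from $\Pi_i$. Then $\mathcal R(\epsilon)\ge1-\|Q_0^{\otimes n}-Q_1^{\otimes n}\|_{\rm TV}$.*

*Proof.* By $L^2$ approximation, we may assume that all kernels are constant on a common grid and that those of $\Pi_0$ are exactly BTL. Refine the grid to $N$ response cells, and cut the prompt space into $N$ equal cells. Give each prompt cell an independent kernel from $\Pi_i$, with its response cells permuted uniformly at random.

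For $i=0$, this produces a member of $H_0$. For $i=1$, it produces a member of $H_1(\epsilon)$ with probability tending to one as $N\to\infty$. Also with probability tending to one, the prompts fall in distinct cells, as do the responses to each prompt. Given such contexts, the law of the outcomes does not depend on them and converges to $Q_i^{\otimes n}$. Le Cam's bound finishes the proof. □

## B Proof of Theorem 1

*Proof.* We show that $d(p)^2\le C\tau$, where $\tau=L\delta+1/L$, for every integer $L\ge1$. Optimizing over $L$ then gives the theorem. Both $d$ and $\delta$ are continuous in $L^2$. So we may take $p$ to be a kernel on $[N]$ with values in $(0,1)$, where $N\ge8L$ is a multiple of $L$.

Fix a tournament in which $x$ beats $y$ only if $p(x,y)\ge1/2$. Starting from $[N]$, recursively split each set $S$ with $|S|>N/L$ as follows. At most $|S|/4+1$ members of $S$ beat fewer than $|S|/8$ members, and the same holds for losses. Hence at least $|S|/4$ members have at least $|S|/8$ wins and at least $|S|/8$ losses in $S$. Among them, choose a pivot $b$ with
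$$\sum_{x\in S}\sum_zD(x,b,z)^2\le\frac4{|S|}\sum_{x\in S}\sum_{y,z}D(x,y,z)^2.$$
Place $b$ and the members it beats before the other members. Each part has size at most $7|S|/8$.

Let $\gamma(x,z)$ be the maximum of $|D(x,b,z)|$ over the pivots of the sets containing $x$. Summing a geometric series gives $\sum_{x,z}\gamma^2\le32LN^2\delta$.

Let $S_1,S_2,\dots$ be the final sets in order. If $x$ lies in an earlier set than $y$, then Lemma 6(2), applied twice with the separating pivot, gives
$$p(x,z)-2\gamma(x,z)\le p(y,z)+2\gamma(y,z).$$
Put $M_0=0$, and let $M_i(z)$ be the maximum of $(p(x,z)-2\gamma(x,z))_+$ over $x\in S_1\cup\dots\cup S_i$. For each $z$, this sequence is nondecreasing in $[0,1]$, and
$$|p(x,z)-M_i(z)|\le2\gamma(x,z)+M_i(z)-M_{i-1}(z)\quad(x\in S_i).$$
Since $|S_i|\le N/L$, the matrix $p$ is within mean square error $C\tau$ of a matrix with nondecreasing columns.

Cut the ordered items into $L$ equal consecutive blocks. A monotone sequence in $[0,1]$ is within mean square error $1/L$ of its block averages. Thus averaging the rows of $p$ over blocks incurs mean square error at most $C\tau$. By skew symmetry, so does averaging the columns, and hence so does averaging both. Call the resulting $L\times L$ matrix $\bar p$.

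Choose one uniform item $x_i$ from each block, independently. Then
$$\mathbb E\sum_{i,j}(p(x_i,x_j)-\bar p_{ij})^2\le CL^2\tau,\qquad\mathbb E\sum_{i,j,l}D(x_i,x_j,x_l)^2\le L^3\delta.$$
By Lemma 8, $\bar p$ is within mean square error $C\tau$ of a BTL matrix. Giving each item the score of its block proves the claim. □

By rescaling, Theorem 1 also holds on any measurable subset of $[0,1]$, with unnormalized integrals.

## C Proof of Theorem 2

*Proof.* We build a nearby kernel whose defect is of order $\delta_s+\sqrt\eta\,\delta$, and then apply Theorem 1. We may assume that $\eta$ is below a small absolute constant, by Theorem 1, and that $\delta\le\eta^{36}$, since $d\le1$. Mixing $p$ with the constant $1/2$ can only increase $m$, so by continuity we may also assume $0<p<1$. Let $J=\lceil\eta^{-1/2}\rceil$ and $\zeta=\eta^{12}$.

*Step 1: pivots.* Draw $J$ i.i.d. uniform *pivots* $a_j$. Let $\nu$ be $\mu$ plus a point mass $\eta$ at each pivot. Since $D$ vanishes on repeated arguments, $\mathbb E\int D^2d\nu^{\otimes3}\le(1+\eta J)^3\delta$. If $m(x)>s$, then $\{y:\omega(x,y)>s/2\}$ has measure at least $2s$. By Markov's inequality, we can fix pivots such that
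$$\int D^2d\nu^{\otimes3}-\delta\le C\sqrt\eta\,\delta,\qquad\mu\{x:m(x)>s,\ \max_j\omega(x,a_j)\le s/2\}\le3e^{-2sJ}.\tag{6}$$
Discard the set in (6).

Step 3 will draw at most $2J$ *representatives*, independently, from laws bounded by $\eta^{-3}\nu$. Let $\mathcal A$ consist of the pivots and representatives. Let $\Gamma(x,y)$ be the maximum of $|D|$ over triples from $\mathcal A\cup\{x,y\}$. Bounding the maximum by a sum gives
$$\mathbb E\iint\Gamma^2\le C\eta^{-11}\delta.\tag{7}$$
For the pivots alone, this holds without the expectation. Discard now each $x$ with $|D(x,a,b)|>\zeta$ for two pivots $a,b$. Once the representatives are fixed, do the same for all $a,b\in\mathcal A$. Provided $\iint\Gamma^2\le C\eta^{-11}\delta$, these removals have measure at most $C\eta^{-35}\delta$, and all triples within $\mathcal A$ have $|D|\le\zeta$.

*Step 2: islands and gaps.* Label the pivots using a search tree, and send each remaining point to its slot. Count $a_j$ itself as a point of slot $j$. Set $\alpha_1=0$ and $\alpha_{j+1}=\alpha_j-\log o(a_j,a_{j+1})$. Call slot $j$ *short* if $0<j<J$ and $o(a_j,a_{j+1})\ge\eta^3$, and *long* otherwise.

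A point $x$ of slot $j$ has *parent* $a_j$ if the slot is short or $o(a_j,x)\ge\eta$. Failing that, it has parent $a_{j+1}$ if $o(x,a_{j+1})\ge\eta$. Otherwise it is *deep*. Conditions involving nonexistent pivots count as false. A point with parent $a_i$ receives the score $r(x)=\alpha_i+\log o(x,a_i)$. By Lemma 6(3),
$$|o(a_j,x)o(x,a_{j+1})-o(a_j,a_{j+1})|\le27|D(a_j,x,a_{j+1})|.\tag{8}$$
So the odds between a point and its parent lie in $[\eta^3/2,\,2\eta^{-3}]$.

For $x$ in slot $i$ and $j>i$, Lemma 6(2) with the separating pivot gives $p(x,a_j)\le1/2+2\zeta$. Iterating Lemma 6(3) then gives
$$|o(x,a_j)-o(x,a_{i+1})e^{\alpha_{i+1}-\alpha_j}|\le27J\max_{a,b\text{ pivots}}|D(x,a,b)|.\tag{9}$$
By (9) and its mirror image, a deep point has $\omega(x,a_j)\le2\eta\le s/2$ for all $j$. Hence every remaining deep point has $m(x)\le s$.

The long slots divide the pivots into runs. An *island* consists of the points whose parents belong to one run. A *gap* consists of the deep points of one long slot. These *segments* alternate from left to right.

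For an island whose pivot scores run from $\alpha$ to $\alpha'$, define
$$\mathrm{in}(x)=\eta e^{\alpha-r(x)},\qquad\mathrm{out}(x)=\eta e^{r(x)-\alpha'},\qquad\mathrm{len}=\eta^2e^{\alpha-\alpha'}.$$
For the gap in slot $j$, define
$$\mathrm{in}(z)=o(a_j,z)/\eta,\qquad\mathrm{out}(z)=o(z,a_{j+1})/\eta,\qquad\mathrm{len}=o(a_j,a_{j+1})/\eta^2.$$
Each outermost gap needs only one of these factors. All factors are at most $1$, with $\mathrm{len}\le\eta^2$ for islands and $\mathrm{len}\le\eta$ for gaps.

Define a kernel $\bar p$ by the odds $\bar o=o$ within a gap, $\bar o(x,y)=e^{r(x)-r(y)}$ within an island, and
$$\bar o(x,y)=\mathrm{out}(x)\Big(\prod_{\text{segments strictly between}}\mathrm{len}\Big)\mathrm{in}(y)\tag{10}$$
when $x$ is in an earlier segment than $y$. The powers of $\eta$ cancel in (10). Thus $\bar o(x,y)=e^{r(x)-r(y)}$ whenever both points have parents, and $\bar o=o$ between a deep point and the pivots bounding its slot.

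We claim that
$$|p(x,y)-\bar p(x,y)|\le C\eta^{-6}\Gamma(x,y).\tag{11}$$
By (8), for $x$ in slot $j$, the odds $\bar o(a_j,x)$ and $\bar o(x,a_{j+1})$ are within $C\eta^{-3}\Gamma$ of the true odds. There are two cases to check.

- Let $x,y$ lie in slots $i<j$. Lemma 6(1) applies with middle point $a_j$ and $S\ge1/6$. Hence $p(x,y)$ is within $6\Gamma$ of the probability with odds $o(x,a_j)o(a_j,y)$. Now (9) gives (11).
- Let $x,y$ lie in one slot, where $x$ has parent $a$. Then $\bar p(x,y)=\Phi_t(\bar p(a,y))$ with $t=\log o(x,a)$. Lemma 6(1) applies with $S\ge\eta^3/4$, and $\Phi_t$ is $2\eta^{-3}$-Lipschitz. This again gives (11).

*Step 3: representatives.* Consider a gap $\mathcal G$. Let $I$ be the set of points with $\mathrm{out}\ge\eta^2$ in the island on its left, and put $\rho=\int_I\mathrm{out}^2d\nu$. The last pivot of that island ensures $\rho\ge\eta^3$. Draw $x^*\in I$ with law $\mathrm{out}^2d\nu/\rho$. Define $\rho'$ and $y^*$ in the same way from the island on the right, using $\mathrm{in}$. Replace the factors of $\mathcal G$ by
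$$\mathrm{in}(z)=\frac{o(x^*,z)}{\mathrm{out}(x^*)},\qquad\mathrm{out}(z)=\frac{o(z,y^*)}{\mathrm{in}(y^*)},\qquad\mathrm{len}=\frac{o(x^*,y^*)}{\mathrm{out}(x^*)\,\mathrm{in}(y^*)}.\tag{12}$$

Let $W$ be the sum over gaps of the following expression, omitting terms that involve a missing island:
$$\rho\iint_{\mathcal G^2}\frac{D(x^*,z,z')^2}{\mathrm{out}(x^*)^2}+\rho'\iint_{\mathcal G^2}\frac{D(z,z',y^*)^2}{\mathrm{in}(y^*)^2}+\rho\rho'\int_{\mathcal G}\frac{D(x^*,z,y^*)^2}{\mathrm{out}(x^*)^2\,\mathrm{in}(y^*)^2}.$$
In expectation, the sampling densities cancel the weights. Deep points have $m\le s$, so (6) gives $\mathbb E[W]\le C(\delta_s+\sqrt\eta\,\delta)$. Fix representatives for which $W$ and $\iint\Gamma^2$ are at most three times their means, and make the final removal of Step 1.

With $\bar o$ in place of $o$, the formulas (12) return the old factors. By (11), each factor therefore changes by at most $C\eta^{-10}$ times the largest $|D|$ on $\mathcal A\cup\{z\}$. This change is at most $\eta$. So the new gap factors satisfy $\mathrm{in},\mathrm{out}\le2$ and $\mathrm{len}\le1$, and the odds in (12) are at most $2$. Let $p'$ be the kernel built like $\bar p$ from the new factors. Then $|p-p'|\le C\eta^{-11}\Gamma$, and by (7),
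$$\|p-p'\|^2\le C\eta^{-33}\delta\quad\text{on the remaining points.}\tag{13}$$

*Step 4: the defect of $p'$.* Write $D'$ for the triangle defect of $p'$. On an island, $\mathrm{in}\cdot\mathrm{out}=\mathrm{len}$. Hence $D'=0$ if two points of a triple share an island, or if the points lie in three segments of which the middle one is an island. Triples within one gap contribute at most $\delta_s$ in total.

For $x$ to the left of $\mathcal G$, let $U(x)$ be $\mathrm{out}(x)$ times the factors $\mathrm{len}$ of the segments strictly between $x$ and $\mathcal G$. Outside $I$ we have $U\le2\eta^2$, so $\int U^2d\mu\le\rho+4\eta^4\le2\rho$. Define $U'$ on the right in the same way. For $z,z'\in\mathcal G$, with $x$ on the left and $y$ on the right, writing the defects in odds and substituting (12) gives
$$|D'(x,z,z')|\le\frac{9U(x)|D(x^*,z,z')|}{\mathrm{out}(x^*)},\qquad|D'(x,z,y)|\le\frac{27U(x)U'(y)|D(x^*,z,y^*)|}{\mathrm{out}(x^*)\,\mathrm{in}(y^*)}.$$
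The triples $(z,z',y)$ are symmetric. These cases are exhaustive, so
$$\iiint D'^2\le\delta_s+CW\le C(\delta_s+\sqrt\eta\,\delta).$$
Apply Theorem 1 to $p'$ and use (13). Assigning arbitrary scores to the discarded points adds at most twice their measure to the squared error. This proves the theorem. □

## D Proof of Theorem 3

*Proof.* Let $\bar\delta$ and $\bar\delta_s$ be the averages of $\delta$ and $\delta_s$ over $\xi$. We have $|G|\le1$ and $\mathbb E[G]=\bar\delta$. Reject if $\bar G>10/\sqrt n$. By Chebyshev's inequality, the error probability is at most $1/100$ under $H_0$, and also when $\bar\delta\ge20/\sqrt n$. Theorem 1 and Jensen's inequality give $\bar d^{\,4}\le C\bar\delta$. This proves the first claim, and the second for $K\le5$. Now let $6\le K\le n^{1/725}$.

*Step 1: mean.* If $m(x)\le1/K$, then $\mathbb E[\chi_x\mid x]=(1-2m(x))^M\ge8/27$. Given the main responses, the indicators $\chi$ are independent of the comparisons among those responses. Hence $\mathbb E[T]\ge cK^3\bar\delta_{1/K}$. Under $H_0$, $\mathbb E[T]=0$.

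*Step 2: second moment.* Fix a BTL kernel with reward $r$, and put $h(x)=e^{-Mm(x)}$. Since $(1-2u)(1-2v)\le1-u-v$ on $[0,1/4]^2$, we have $\mathbb E[\chi_x\chi_{x'}\mid x,x']\le h(x)h(x')$. This bound also holds for $x=x'$.

For a triple $t$, let $H_t$ be the sum of $h$ over its points, and let $\pi_t$ be the common probability of its two cyclic outcomes. If $e=\{x,y\}$ is a pair in $t=\{x,y,z\}$, then $\pi_t=\omega_eS_t$, where $S_t=p(y,z)p(z,x)+p(z,y)p(x,z)\le1$.

Condition on the responses. If $t,t'$ share exactly the pair $e$, then the covariance of their $\hat D$ values is $\pm\omega_eS_tS_{t'}$. Its square is at most $\pi_t\pi_{t'}$. Triples sharing no pair are independent, and $\mathbb E[\hat D^2]=2\pi_t$. Therefore
$$\mathbb E[T^2]\le CK^3\iiint H\pi+CK^4\iint\Big(\int H\pi\,dz\Big)^2dx\,dy.\tag{14}$$

Partition the responses into *cells* according to the integer part of $r$. Since $\omega(x,y)\asymp e^{-|r(x)-r(y)|}$, a cell of measure $v$ has $m\ge cv$ throughout. Hence
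$$\int_{\rm cell}\sqrt h\le ve^{-cKv}\le C/K.\tag{15}$$
Now $h(x)m(x)\le C/K$, and (15) gives $\int h(z)\omega(x,z)\,dz\le C/K$. As $\pi_t\le\omega_e$ for each pair $e$ of $t$, it follows that $\int H\pi\,dz\le C/K$. So (14) is at most $CK^3\iiint h(y)\pi$.

We bound this integral by $C/K^2$. If $r(y)$ is the median reward, then $\pi\le C\omega(x,y)\omega(y,z)$, and the contribution is at most $C\int hm^2\le C/K^2$. Otherwise, by symmetry, suppose that $r(z)\le r(x)\le r(y)$. Fix $x$ and put
$$q(y)=\int_{r(z)\le r(x)}e^{r(z)-r(y)}\,dz.$$
The integral of $\pi$ over these $z$ is at most $q(y)$, and $m(y)\ge q(y)/4$. By (15),
$$\int_{r(y)\ge r(x)}hq\,dy\le\frac CK\sum_{\rm cells}\ \sup_{\rm cell}\,qe^{-cKq}\le\frac C{K^2},$$
because $q$ decreases geometrically along the cells. Thus $\mathbb E[T^2]\le CK$ for every BTL kernel.

For a general kernel, couple the at most $K^2$ comparisons used by $T$ with those of a nearly closest BTL kernel. Since $|T|\le K^3$, averaging over prompts gives
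$$\mathbb E[T^2]\le CK+K^8\bar d.\tag{16}$$

*Step 3: decision rule.* Reject also if $\bar T>C_1\sqrt{K/n}$, where $C_1$ is large. By (16), this adds at most $1/10$ to the Type I error. It remains to treat alternatives with $\bar\delta\le20/\sqrt n$. These have $\bar d\le Cn^{-1/8}$, so (16) gives $\mathbb E[T^2]\le CK$.

By Step 1 and Chebyshev's inequality, the test then rejects with probability at least $9/10$, unless $\bar\delta_{1/K}\le CK^{-5/2}n^{-1/2}$. In that case, average Theorem 2 over prompts with $s=1/K$ and $\eta=n^{-1/145}\le K^{-5}$. This gives
$$\bar d^{\,2}\le C\big(K^{-5/4}n^{-1/4}+n^{-1/4-1/580}+e^{-n^{1/290}/K}\big)\le CK^{-5/4}n^{-1/4},$$
since $K^{5/4}\le n^{1/580}$. Every alternative with larger separation is therefore rejected with probability at least $9/10$. □

## E Proof of Proposition 4

*Proof.* Divide $[0,1]$ into $K$ equal blocks. By default, the larger of two responses wins with probability one. Independently for each block, toss a fair coin.

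- On heads, under both $\Pi_0$ and $\Pi_1$, draw two uniform points of the block. Set $p=1/2$ for all pairs of responses lying between them.
- On tails, $\Pi_0$ makes no change. The prior $\Pi_1$ cuts the block into $L$ equal pieces and, in each piece, lets the first third beat the last third.

Kernels drawn from $\Pi_0$ are limits of BTL kernels, so they have $d=0$. Under $\Pi_1$, the thirds of each piece form a cycle. Any reward errs by at least $1/2$ on some pair of each cyclic triple. Averaging over these triples shows that a piece contributes at least $\frac12(3KL)^{-2}$ to $d^2$. There are $KL/2$ pieces on average, so $\mathbb E_{\Pi_1}[d^2]\ge1/(36KL)$.

Reveal the block of each response, which can only increase the distance between the two laws. The blocks are then independent. Consider a block containing $N$ responses. By exchangeability, its outcomes may be recorded up to relabeling.

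On tails, $\Pi_0$ always produces a unanimous transitive order. So does $\Pi_1$, unless some piece receives three responses, an event of probability at most $N^3/L^2$. Let $\mathcal C$ be the set of outcomes obtained from a unanimous transitive order by altering comparisons within one consecutive group of at most four responses. On tails, $\Pi_1$ produces an outcome outside $\mathcal C$ only if one piece receives at least five responses or two pieces receive at least three each. This has probability at most $2N^6/L^4$.

On heads, the two random points enclose exactly a prescribed consecutive group with probability $\binom{N+2}2^{-1}$. Each outcome in $\mathcal C$ therefore has $\Pi_0$-probability at least $2^{-6k}(N+2)^{-2}$.

Let $q_0,q_1$ be the two laws for this block. Bound $(\sqrt{q_1}-\sqrt{q_0})^2$ by $(q_1-q_0)^2/q_0$ on $\mathcal C$, and by $|q_1-q_0|$ elsewhere. The squared Hellinger distance is then at most $C_k(N+2)^8/L^4$.

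The moments of $N\sim\mathrm{Binomial}(K,1/K)$ are bounded uniformly in $K$. By subadditivity over blocks and prompts, the total squared Hellinger distance is at most $C_knK/L^4$. Choose $L=\lceil C_k'(nK)^{1/4}\rceil$ so that the total variation distance is at most $1/4$. Lemma 9 gives $\mathcal R(\epsilon)\ge3/4$ at
$$\epsilon^2=\frac1{40KL}\ge c_kK^{-5/4}n^{-1/4}.\qquad\square$$

## F Proof of Proposition 5

*Proof.* For a given kernel, choose $y$ with $\iint D(x,y,z)^2dx\,dz\le\delta$, and set $r(x)=\log o(x,y)$. Lemma 6(1), with $S\ge a$, gives $d^2\le\delta/a^2$.

Average $\hat D\hat D'$ over all triples of a prompt. Given the contexts, this average has mean in $[0,1]$. Its conditional variance is at most $C/K^2$, since two random triples share a pair with probability $O(K^{-2})$. Its average over prompts therefore has mean $\bar\delta$ and variance at most $(\bar\delta+CK^{-2})/n$. By Chebyshev's inequality, testing succeeds when $\bar\delta\ge C(1/n+1/(K\sqrt n))$. This gives the upper bound for $K\le\sqrt n$.

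For the lower bound, let $\Pi_0$ be concentrated at $p\equiv1/2$. Under $\Pi_1$, give the pairs of distinct cells of a fine grid independent values $1/2\pm u$ with fair signs, where $u\le\min\{1/4,1/2-a\}$. On three distinct cells $|D|\ge u/4$, so $d^2\ge\delta/9\ge cu^2$.

As the grid is refined, the observed pairs become independent. Each has chi-squared divergence
$$\tfrac12\big((1+4u^2)^k+(1-4u^2)^k\big)-1\le C_ku^4$$
from the null. Take $u=c_{a,k}(nK^2)^{-1/4}$ and apply Lemma 9, whose construction preserves the range of these step kernels. □
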